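# How Precise Can a Coherent Filter Be? A Square-Root Barrier for Contaminated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract—** The filter of Benavoli, Zaffalon and Miranda conditions a coherent lower prevision on discretised measurements. We ask how precise it can be made by choosing the discretisation, when unit Gaussian measurement noise is contaminated with weight ε and measurements are discretised one at a time. For a scalar Gaussian random walk with step variance q, and for small q and ε, the best long-run length of the credibility region over all adaptive interval quantisers is of order $q^{1/4}+\sqrt\varepsilon$. The lower bound holds for every data sequence. A one-bit delta modulator attains it, with high probability, under every contamination. For a constant scalar state we find the sharp constant as ε → 0: the smallest limiting half-length that can be guaranteed is $(1+o(1))\sqrt{2\pi\varepsilon}$, even within a broad class of randomised quantisers. For a constant state in dimension d the optimal radius has order $\sqrt{d\varepsilon}$. We determine its leading constant to within 13%, with a gap that vanishes as d grows.

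**Index Terms—** Coherent lower previsions, generalised Bayes rule, contamination, quantisation, lower bounds.

## I. INTRODUCTION

We consider state estimation from a sensor that occasionally produces outliers. The usual description of such a sensor is Huber's model [1]: the noise is Gaussian with probability 1 − ε, and arbitrary otherwise.

One way to use this model is to design a point estimator with good worst-case behaviour. For a constant state, the median has asymptotic error O(ε), and Tukey's median achieves this in every dimension [2]. See [3] for robust point estimation in state-space models.

Another way is to carry the whole set of distributions through Bayes' rule. Benavoli, Zaffalon and Miranda [4] solved the filtering problem in this sense, using Walley's coherent lower previsions (CLPs) [5]. Their filter reports a credibility region whose *lower* posterior probability is at least 1 − α. They work out the case of contaminated dynamics and note that their theory also covers imprecise measurement models. To make conditioning well defined they replace each measurement by a small cell containing it. They leave the passage to infinite precision, under suitable assumptions, for future work.

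With contaminated measurements the cells matter a great deal, because the filter becomes vacuous as they shrink (Example 1). This elementary effect is akin to dilation [6] and to the brittleness of posterior bounds under finely resolved data [7]. Other difficulties with shrinking cells in imprecise hidden Markov models appear in [8]. Large cells, on the other hand, discard information. The question is therefore how well the filter can do with the *best* cells.

Coarsening has been used to make a single posterior robust [9]. Quantisation has also been studied as a communication constraint on precise models, in the sign-of-innovations filter [10], in one-bit mean estimation [11], and through bounds on Fisher information [12]. For a correctly specified precise model a finer quantiser never hurts, so our trade-off does not arise. We know of no earlier bound on the size of coherent credibility regions that holds over all quantisers.

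We make three contributions. First, for scalar linear Gaussian systems that satisfy a mild variance condition, we prove a lower bound that holds at every time, for all adaptive interval cells and all data (Theorem 1). For a random walk with small step variance q, its long-run order is $q^{1/4}+\sqrt\varepsilon$.

Second, for the random walk with small q and ε, we show that delta modulation attains this order (Theorem 2). A running median has error $O(q^{1/4}+\varepsilon)$, so the square root is a cost of the updating method.

Third, for a constant state and ε → 0, we identify the optimal constant in dimension one, where a sign bit attains it. In higher dimensions we obtain nearly matching bounds (Theorems 3 and 4, Corollary 2).

## II. COHERENT FILTERING WITH CONTAMINATED MEASUREMENTS

Consider the system in $\mathbb R^d$

$$x_{k+1}=Ax_k+w_k,\qquad y_k=x_k+v_k. \tag{1}$$

Here $x_1$ is a non-degenerate Gaussian, and $w_k\sim\mathcal N(0,qI)$ is independent of everything up to time k. Given $x_1,\dots,x_k$ and all earlier observations, $v_k$ has law $(1-\varepsilon)\mathcal N(0,I)+\varepsilon H_k$, where $H_k$ may depend arbitrarily on these variables. We call every such joint law *admissible*.

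We assume $0<\varepsilon<1/2$ and put $\eta=\varepsilon/(1-\varepsilon)$. (In [4], ε denotes the weight of the nominal law instead.) Throughout, Z is a standard Gaussian vector, and φ and Φ are the scalar standard Gaussian density and distribution function.

**Definition 1.** An *instrument* is a finite or countable family of Borel functions $f_c:\mathbb R^d\to[0,1]$, none zero almost everywhere, with $\sum_c f_c=1$ and $\inf f_c=0$ for every c. It turns the raw measurement y into the *reading* c with probability $f_c(y)$. We write

$$p_c(x)=E f_c(x+Z),\qquad \bar f_c=\sup f_c .$$

In an *interval instrument*, d = 1 and the $f_c$ are indicators of intervals. ■

Every partition into at least two cells of positive volume is an instrument. The instrument used at time k may depend on the earlier readings.

The lower and upper probabilities of reading c, given the state x, are $(1-\varepsilon)p_c(x)$ and $(1-\varepsilon)(p_c(x)+\eta\bar f_c)$. Denote them by $\underline l_k$ and $\overline l_k$ for the reading $c_k$ obtained at time k. For a bounded Borel function g, the filter of [4, Theorem 2] sets $g_t=g-\mu$ and

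$$g_{k-1}(x_{k-1})=E_X\big[g_k\,(I_{\{g_k\ge0\}}\underline l_k+I_{\{g_k<0\}}\overline l_k)\,\big|\,x_{k-1}\big],\tag{2}$$

the last expectation (k = 1) being unconditional. The lower prevision $\underline E[g|c^t]$ is the value of μ for which $g_0=0$. Here $E_X$ integrates over the Gaussian state path with the readings held fixed. We use (2) on all of $\mathbb R^d$, without truncating the Gaussians.

**Lemma 1.** We have

$$\underline E[g|c^t]=\min_{l_1,\dots,l_t}\frac{E_X\big[g(x_t)\prod_k l_k(x_k)\big]}{E_X\big[\prod_k l_k(x_k)\big]},\tag{3}$$

where the $l_k$ range over Borel functions with $p_{c_k}\le l_k\le p_{c_k}+\eta\bar f_{c_k}$.

*Proof:* Each step of (2) selects the likelihood that minimises its product with $g_k$ pointwise. Backward induction gives $g_0=(1-\varepsilon)^t\min_l E_X[(g-\mu)\prod_k l_k]$. This vanishes exactly when μ equals the right side of (3). ■

A *credibility region* is a Borel set χ with $\underline E[I_\chi|c^t]\ge1-\alpha$, where $0<\alpha<1$. The filter of [4] reports one of least volume $|\chi|$.

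**Example 1.** Let d = 1 and use cells of length $\delta\le\eta$, so that $p_c\le\delta$. In (3), take $l_k=\eta$ for k < t. Take $l_t=p_{c_t}$ on χ and $l_t=\eta$ elsewhere. Then

$$\underline E[I_\chi|c^t]\le\frac{\delta}{\eta\,E_X[I_{\chi^c}(x_t)]}.$$

So every set whose complement has positive prior probability has lower probability tending to zero with δ. ■

## III. A LOWER BOUND FOR EVERY DATA SEQUENCE

Let d = 1. Write $\Pi_k$ for the prior variance of $x_k$, and $P_t$ for the Kalman filter variance under clean, undiscretised measurements.

**Theorem 1.** Suppose that A > 0 and $A\Pi_k\le\Pi_{k+1}$ for all k. Put $\rho=\sqrt{2\log(1+\eta)}\ge\sqrt{2\varepsilon}$. For all interval instruments, all t and all readings, every credibility region satisfies

$$|\chi|\ge(1-\alpha)\max\Big\{\sqrt{2\pi P_t},\ \rho\,e^{-\rho^2/(2\Pi_t)}\Big\}.\tag{4}$$

The variance condition holds whenever A ≥ 1. It also holds for 0 < A < 1 if $\Pi_1$ is at most the stationary variance.

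*Proof:* For each term of the maximum, we find a posterior in (3) whose density is bounded by the reciprocal of that term.

Let $\ell_k=\log p_{c_k}$. It is concave, since convolution preserves log-concavity. Also $\ell_k''\ge-1$, since $\ell_k''(x)+1$ is the variance of x + Z conditioned on the cell.

Write the state path as an affine function of a standard Gaussian vector. Maximise the posterior density of that vector for the choice $l_k=p_{c_k}$, and call the resulting path $\hat x$. Set $\xi=x-\hat x$ and

$$D_k(z)=\ell_k(\hat x_k)+\ell_k'(\hat x_k)z-\ell_k(\hat x_k+z).$$

Then $D_k(0)=D_k'(0)=0$ and $0\le D_k''\le1$. The first-order condition at $\hat x$ cancels the linear terms. Hence this posterior of ξ is proportional to $\prod_k e^{-D_k(\xi_k)}$ times the *centred* Gaussian prior.

*First term.* The centred prior times $\prod_k e^{-\xi_k^2/2}$ is proportional to a centred Gaussian law in which $\xi_t$ has variance $P_t$. The remaining factor $\prod_k e^{\xi_k^2/2-D_k(\xi_k)}$ is log-convex. Under this Gaussian law, ξ is a linear function of $\xi_t$ plus an independent vector, and mixtures of log-convex functions are log-convex.

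So the posterior density f of $\xi_t$ has $\log f(z)+z^2/(2P_t)$ convex. At a maximiser $z_0$ of f, this gives $f(z)\ge f(z_0)e^{-(z-z_0)^2/(2P_t)}$. Integrating yields $f(z_0)\le(2\pi P_t)^{-1/2}$.

*Second term.* We use the imprecision to cancel the curvature of the likelihood. Choose

$$l_k(\hat x_k+z)=p_{c_k}(\hat x_k+z)\exp\big(\min\{D_k(z),\rho^2/2\}\big).$$

This is allowed, because $l_k\le(1+\eta)p_{c_k}\le p_{c_k}+\eta$. The posterior is now proportional to the centred prior times $\prod_k h_k(\xi_k)$, where $h_k=\exp(-(D_k-\rho^2/2)_+)$. Each $h_k$ equals 1 on $[-\rho,\rho]$ and is non-increasing as one moves away from this interval.

The density f of $\xi_t$ is proportional to $\mathcal N(z;0,\Pi_t)F_t(z)$, where

$$F_1=h_1,\qquad F_{k+1}(z)=h_{k+1}(z)\,E F_k(b_kz+\sigma_kZ).$$

Here $\mathcal N(b_kz,\sigma_k^2)$ is the centred prior law of $\xi_k$ given $\xi_{k+1}=z$, so $b_k=A\Pi_k/\Pi_{k+1}\in(0,1]$. We claim that

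$$F_k(z)/(\rho+z)\ \text{ is non-increasing on }(-\rho,\infty).\tag{5}$$

This holds for $F_1$. It is preserved by each of the three operations in the recursion.

- *Gaussian smoothing.* We use the classical variation-diminishing argument [13]. Let F be positive, bounded and satisfy (5). Fix σ > 0 and $z_1>-\rho$, and put $\kappa=EF(z_1+\sigma Z)/(\rho+z_1)$. The function $G(z)=F(z)-\kappa(\rho+z)$ changes sign once, from positive to negative, and $EG(z_1+\sigma Z)=0$. For $z_2>z_1$, the density ratio of $\mathcal N(z_2,\sigma^2)$ to $\mathcal N(z_1,\sigma^2)$ is increasing. Hence $EG(z_2+\sigma Z)\le0$, that is, $EF(z_2+\sigma Z)\le\kappa(\rho+z_2)$.
- *Replacing z by $b_kz$.* The ratio $(\rho+b_kz)/(\rho+z)$ is positive and non-increasing on $(-\rho,\infty)$.
- *Multiplication by $h_{k+1}$.* This function is non-increasing on $(-\rho,\infty)$.

By reflection, $F_t(z)/(\rho-z)$ is non-decreasing on $(-\infty,\rho)$.

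Let $z_0$ maximise f, and suppose without loss of generality that $z_0\ge0$. The two monotonicity properties place $F_t$ above the triangle with base $[-\rho,\max(\rho,z_0)]$ and apex $(z_0,F_t(z_0))$. Its area is at least $\rho F_t(z_0)$. On its base, $z^2\le z_0^2+\rho^2$. Therefore $1\ge f(z_0)\,\rho\,e^{-\rho^2/(2\Pi_t)}$. ■

Contaminating the prior and the transitions as well, as in [4, Sec. VI], only adds posteriors. Thus (4) also holds for that model.

## IV. DELTA MODULATION

Let d = 1, A = 1 and q > 0. A *delta modulator* with step h starts from a fixed threshold $m_1$. It reads $s_k=1$ if $y_k>m_k$ and $s_k=-1$ otherwise, and then sets $m_{k+1}=m_k+hs_k$. This is an interval instrument with $p_{s_k}(x)=\Phi(s_k(x-m_k))$.

**Theorem 2.** There are absolute constants $S,C,c_0>0$ with the following property. Let $\alpha,\beta\in(0,1)$, and suppose that

$$\Delta^2:=\varepsilon+\sqrt q\,\log\frac2{\alpha\beta}\le c_0 .$$

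Use the step $h=S\sqrt q$. Then, for every Gaussian prior and every admissible law,

$$\liminf_{t\to\infty}\Pr\big([m_{t+1}-C\Delta,\ m_{t+1}+C\Delta]\text{ is a credibility region for }x_t\big)\ge1-\beta .$$

*Proof:* Put $\gamma=\sqrt q$, $r^2=\gamma+\eta$ and $u_k=x_k-m_k$. We choose $c_0$ last, so r may be assumed smaller than any absolute constant. In particular $\gamma\le1/2$. All constants $c_i$ and $C_i$ are absolute.

*Step 1: a drift inequality valid for both readings.* Define an even convex function V by V(0) = 0 and

$$V'(u)=\tfrac12\log\frac{\Phi(u)}{\Phi(-u)}\quad(|u|\le1),\qquad V'(u)=V'(1)\,\mathrm{sign}(u)\quad(|u|>1).$$

Let B be the Lipschitz constant of V′, and put $\psi=e^{V/h}\ge1$.

Fix $s=\pm1$. For $|u|\le1$, the quantity $2\Phi(su)e^{-sV'(u)}$ equals $\sqrt{1-(2\Phi(u)-1)^2}$. For $|u|>1$ it is below 0.87, because $2.30<e^{V'(1)}<2.31$. Hence, for some $c_1>0$,

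$$2(\Phi(su)+\eta)e^{-sV'(u)}\le1-2c_1\min(u^2,1)+5\eta .$$

Next, $V(u-hs+w)\le V(u)+V'(u)(w-hs)+B(w^2+h^2)$. For $w\sim\mathcal N(0,q)$ and $2B\gamma/S\le1/2$, a Gaussian integral gives

$$E\,e^{(V'(u)w+Bw^2)/h}\le\exp\big(2B\gamma/S+V'(u)^2/S^2\big).$$

Fix S ≥ 1 with $B^2/S^2\le c_1$. Since $|V'(u)|\le B\min(|u|,1)$, we obtain

$$2(\Phi(su)+\eta)\,E\psi(u-hs+w)\le\psi(u)\,e^{C_1r^2-c_1\min(u^2,1)}.\tag{6}$$

Let $\omega=Mr^2$, where the absolute constant $M\ge\max(1,C_1)$ is fixed in Step 5. Put $R^2=2\omega/c_1$, $G=[-R,R]$ and $\Psi=\psi(R)\le e^{BR^2/\gamma}$. We may assume $\omega,R\le1$. The right side of (6) is then at most

$$e^{-\omega}\psi(u)+3\omega\Psi I_G(u).\tag{7}$$

*Step 2: a bound for all posteriors.* Fix the readings and a choice of the $l_k$ in (3). Define measures $\nu_k$ by $\nu_k(g)=E_X[g(u_k)\prod_{j<k}2l_j(x_j)]$. Let $\Psi_1=\nu_1(\psi)$, which is finite because V grows linearly. Iterating (7) gives

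$$\nu_{t+1}(\psi)\le e^{-\omega t}\Psi_1+3\omega\Psi\sum_{k=1}^te^{-\omega(t-k)}\nu_k(G).$$

The total mass satisfies $\nu_{t+1}(1)\ge\nu_k(G)L_k$, where

$$L_k=\inf_{u\in G}E_X\Big[\prod_{j=k}^t2\Phi(s_ju_j)\,\Big|\,u_k=u\Big].$$

As ψ is convex, the posterior expectation of $\psi(x_t-m_{t+1})$ is at most $\nu_{t+1}(\psi)/\nu_{t+1}(1)$. It is therefore at most

$$W=\frac{e^{-\omega t}\Psi_1}{\nu_1(G)L_1}+3\omega\Psi\sum_{k=1}^t\frac{e^{-\omega(t-k)}}{L_k},\tag{8}$$

which does not depend on the $l_k$.

*Step 3: a deterministic bound for $L_k$.* Under $E_X$ we have $u_{j+1}=u_j-hs_j+w_j$. Compare this with the law under which $u_{j+1}=(1-\gamma)u_j-hs_j+w_j$, started from the same $u_k=u$.

Under the second law, $u_j$ has variance at most γ, and its mean satisfies $\bar u_{j+1}=(1-\gamma)\bar u_j-hs_j$. The relative entropy of the second law with respect to the first is at most $\sum_{j=k}^t(\bar u_j^2+\gamma)/2$.

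Since $(\log\Phi)''\ge-1$, we have $\log 2\Phi(z)\ge\sqrt{2/\pi}\,z-z^2/2$. By Jensen's inequality, the logarithm of the expectation defining $L_k$ is at least

$$\sum_{j=k}^t\big(\sqrt{2/\pi}\,s_j\bar u_j-\bar u_j^2-\gamma\big).$$

Squaring the recursion for the means gives

$$-2h(1-\gamma)s_j\bar u_j\le\bar u_{j+1}^2-\bar u_j^2+2\gamma\bar u_j^2 .$$

Sum this over j and use $2h(1-\gamma)\ge\gamma$. The logarithm is then at least

$$-3\sum_{j=k}^t\bar u_j^2-\bar u_{t+1}^2/\gamma-\gamma(t-k+1).$$

Now consider the window of the last n readings. Define $d_{t-n+1}=0$, $d_{j+1}=(1-\gamma)d_j-hs_j$, and

$$T_j=\frac{d_j^2}\gamma+\frac12\sum_{t-n<i<j}d_i^2,\qquad T_n^*=\max_{t-n<j\le t+1}T_j .$$

For k in the window, $\bar u_j=d_j+(1-\gamma)^{j-k}(u-d_k)$. It follows that

$$-\log L_k\le C_2\big(T_n^*+R^2/\gamma+\gamma n\big).\tag{9}$$

*Step 4: the size of $T_n^*$.* We have

$$T_{j+1}-T_j\le-d_j^2-2S(1-\gamma)s_jd_j+S^2\gamma .$$

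Put $a=1/(2S^2)$. If the bits were independent and fair, then $\cosh z\le e^{z^2/2}$ would make $\exp(aT_j-\gamma j)$ a supermartingale. By the maximal inequality, at most a fraction $e^{-z}$ of the $2^n$ bit strings satisfy $aT_n^*>z+\gamma n$.

Under an admissible law, the conditional probability of $s_k=s$ is at most $\Phi(su_k)+\eta$. Summing the bound (7) over s and iterating gives $E\psi(u_k)\le e^{-\omega(k-1)}\Psi_1+6\Psi$. Next, iterate (6) along a fixed string and use ψ ≥ 1. Each value of the last n bits has probability at most

$$2^{-n}e^{C_1r^2n}\big(e^{-\omega(t-n)}\Psi_1+6\Psi\big).$$

With $z_n=\log(12\Psi/\beta)+(C_1+1)r^2n$, we conclude that

$$\Pr(aT_n^*>z_n+\gamma n)\le\tfrac\beta2e^{-r^2n}+\Psi_1e^{-r^2t}.$$

Apply this to n = t and to all multiples of $\lceil r^{-2}\rceil$ below t. The union of these events has probability at most β + o(1) as t → ∞.

*Step 5: conclusion.* Outside that union, apply (9) to each k with the shortest listed window containing k. This window has $r^2n\le r^2(t-k)+2$. Hence

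$$-\log L_k\le C_3\big(r^2(t-k)+\Gamma\big),\qquad\Gamma=R^2/\gamma+\log(2/\beta),$$

where $C_3$ does not depend on M. Fix $M\ge2C_3$. Then (8) gives $W\le e^{C_4\Gamma}$ for all large t.

On [0,1] we have $V(z)\ge c_2z^2$. By Markov's inequality, for z ≤ 1 every posterior gives the event $|x_t-m_{t+1}|>z$ probability at most $\exp(C_4\Gamma-c_2z^2/h)$. Since $h(\Gamma+\log(1/\alpha))=O(\Delta^2)$, this is at most α for z = CΔ with C large. Finally, choose $c_0$ small enough that CΔ ≤ 1 and the earlier smallness requirements hold. ■

**Corollary 1.** Fix α and β. For the scalar random walk with small q and ε, and all large t, no choice of interval instruments gives a credibility region shorter than a constant times $q^{1/4}+\sqrt\varepsilon$. Delta modulation attains this order with probability at least 1 − β − o(1) under every admissible law.

*Proof:* Here $\Pi_t\to\infty$ and $P_t\to(\sqrt{q^2+4q}-q)/2$, which is of order $\sqrt q$. Apply Theorems 1 and 2. ■

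For comparison, take the median of the last $n=\lceil q^{-1/2}\rceil$ raw measurements. In probability, the state moves by $O(q^{1/4})$ within this window, and the median errs by a further $O(n^{-1/2}+\varepsilon)$. For $q\le\varepsilon^4$, the best coherent region is thus longer than this error by a factor of order at least $\varepsilon^{-1/2}$.

## V. CONSTANT STATE

We now take A = I and q = 0, in any dimension and with arbitrary instruments. The symbol o(1) refers to ε → 0 with d fixed. Write $p_c=p_c(0)$, and let

$$J=\sum_c\frac{E[f_c(Z)Z]\,E[f_c(Z)Z]^T}{p_c}$$

be the Fisher information of an instrument at the origin.

Each reading brings information J and adds imprecision of about $\eta\sum_c\bar f_c$. For a partition, $\sum_c\bar f_c$ is the number of cells. In general it is the exponential of the maximal leakage [14]. We must therefore bound the information per unit of this sum.

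### A. The lower bound

Define

$$\Lambda_1=\frac1\pi,\qquad\Lambda_d=\Lambda_*:=\max_z\frac{\varphi(z)^2}{\Phi(-z)}\approx0.405\quad(d\ge2).$$

The maximisation defining $\Lambda_*$ is familiar from optimal grouping [15]. The next lemma gives a dual certificate. Duality is used in [16] to prove optimality of a sign mechanism under a different constraint, local differential privacy.

**Lemma 2.** There is a function ζ with $E\zeta(Z)=0$ and $E\zeta(Z)^2<\infty$ such that every bounded Borel f ≥ 0 with $Ef(Z)>0$ satisfies

$$\frac{|E[f(Z)Z]|^2}{Ef(Z)}\le\Lambda_d\sup f+E[f(Z)\zeta(Z)].$$

*Proof:* For d ≥ 2 take ζ = 0. If $0\le f\le1$ and $Ef=\Phi(-z)$, then $|E[fZ]|\le\varphi(z)$, because a half-space is extremal. The claim follows by scaling.

Let d = 1. Put $b=2/\pi$ and $T(z)=E(Z-z)_+=\varphi(z)-z\Phi(-z)$. Define τ by $T(\tau)=1/\pi$. Since $T(0.17)>0.319$ and $T(0.18)<0.316$, we have $0.17<\tau<0.18$. Take $\zeta(z)=(|z|-\tau)_+-b$, which has mean zero.

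With $v=E[fZ]/Ef$, we have $(E[fZ])^2/Ef=E[f\,(2vZ-v^2)]$. It therefore suffices to prove

$$F(v):=E\big(2vZ-v^2-\zeta(Z)\big)_+\le1/\pi .$$

By symmetry we may assume v ≥ 0.

*Case v > 1/2.* The integrand is positive exactly on a half-line $(z,\infty)$. Maximising over v for this fixed half-line gives

$$F(v)\le G(z):=\frac{\varphi(z)^2}{\Phi(-z)}+b\,\Phi(-z)-E\big[(Z-\tau)_+I_{\{Z>z\}}\big].$$

Comparing a centred square with its circumscribed disc gives $(2\Phi(z)-1)^2\le1-e^{-z^2}$. Equivalently, $\varphi(z)^2\le b\,\Phi(z)\Phi(-z)$. For z ≤ τ, it follows that $G(z)\le b-T(\tau)=1/\pi$.

For z ≥ τ, let $e(z)=E[Z-z\mid Z>z]$. This function is decreasing, and $e(0.17)^2<0.547$. Differentiation gives

$$G'(z)/\varphi(z)=e(z)^2+z-z^2-b-\tau<0.547+0.25-0.636-0.17<0.$$

Hence $G\le1/\pi$ everywhere. By continuity, $F(1/2)\le1/\pi$ as well.

*Case 0 ≤ v ≤ 1/2.* The function $\tilde F(v,y)=E(2vZ+y-\zeta)_+$ is jointly convex, even in v and increasing in y. Also $-v^2\le\min(0,\tfrac14-v)$. Convexity on $[-\frac14,\frac14]$ and on $[\frac14,\frac12]$ therefore gives $F(v)\le\max\{\tilde F(\tfrac14,0),F(\tfrac12)\}$. Since $Z/2-\zeta$ has mean zero,

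$$\tilde F(\tfrac14,0)=E(\zeta-Z/2)_+=\tfrac12T\big(2(b+\tau)\big)+\tfrac32T\big(\tfrac23(b+\tau)\big).$$

This is at most $\tfrac12T(1.6)+\tfrac32T(0.5)<0.31<1/\pi$. ■

**Theorem 3.** Suppose that the state is constant and the measurements are in fact clean, that is, $H_k=\mathcal N(0,I)$. For every true state, every α and every adaptive choice of instruments, the following holds almost surely. Every sequence of credibility regions $\chi_t$ has $\liminf_t|\chi_t|$ at least the volume of a ball of radius

$$(1-o(1))\sqrt{2d\varepsilon/\Lambda_d}.$$

The o(1) term depends only on ε and d.

*Proof:* Put the true state at the origin, and let Π denote the prior law. We first derive three estimates that are uniform over instruments. Let $\sigma=\eta^{1/4}$ and

$$K=\sum_c\min(\bar f_c,\ p_c/\sigma)\in[1,1/\sigma].$$

*(i) Information.* Call c rare if $p_c<\sigma\bar f_c$. The sum g of the rare $f_c$ satisfies $0\le g\le1$ and $Eg\le\sigma K$. Apply the Cauchy–Schwarz inequality to the rare readings and Lemma 2 to the others. This gives

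$$\operatorname{tr}J\le\Lambda_dK+E\big[g\,(|Z|^2-\zeta)\big]\le\Lambda_dK+O(\sqrt{\sigma K})\le(\Lambda_d+o(1))K.\tag{10}$$

*(ii) Imprecision.* Let $\mathcal B$ be the ball $|\theta|\le2\eta^{0.45}$, and put

$$b_c=\log\Big(1+\frac\eta{\max(p_c/\bar f_c,\sigma)+2\eta^{0.45}}\Big)\in[0,1].$$

Since $p_c(\theta)\le p_c+\bar f_c|\theta|$, we have $p_c(\theta)+\eta\bar f_c\ge e^{b_c}p_c(\theta)$ on $\mathcal B$. Since $\eta^{0.45}=o(\sigma)$, we also have $\sum_cp_cb_c\ge(1-o(1))\eta K$.

*(iii) Likelihood.* We claim that on $\mathcal B$,

$$\sum_cp_c\log\frac{p_c(\theta)}{p_c}\ge-\tfrac12\theta^TJ\theta-O(|\theta|^3).\tag{11}$$

Along a ray $\theta=se$ with $|e|=1$, the left side has first derivative 0 and second derivative $-e^TJe$ at s = 0. The third derivative of $\log p_c(se)$ is the third central moment of $e^TZ$ given the reading c, when the state is se. By Jensen's inequality, its mean square under the weights $p_c(se)$ is at most $64\,EZ_1^6$. The Cauchy–Schwarz inequality gives

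$$\sum_cp_c^2/p_c(\theta)\le e^{|\theta|^2}.\tag{12}$$

A second application of it now bounds the third derivative of the left side of (11), which proves the claim.

For $\theta\in\mathcal B$, consider the variable $X(\theta)=b_c+\log(p_c(\theta)/p_c)$, with c drawn from $(p_c)$. By (ii) and (iii), its mean is at least $(1-\kappa)\eta K-\theta^TJ\theta/2$, for some $0<\kappa=o(1)$. Its second moment is uniformly bounded, by (12) and $\sum_cp_c(\theta)=1$.

Let $J_t$ and $K_t$ be the averages of J and K over the first t instruments. Define

$$\mathcal E_t=\big\{\theta:\ \theta^T(J_t+\eta^{0.1}K_tI)\theta\le2(1-2\kappa)\eta K_t\big\}\subset\mathcal B .$$

On $\mathcal E_t$, the conditional means of $X_1(\theta),\dots,X_t(\theta)$ average at least κη.

Apply the martingale strong law for each θ, followed by Fubini's theorem. Almost surely, the average of the $X_k(\theta)$ minus the average of their conditional means tends to zero for almost every $\theta\in\mathcal B$. By dominated convergence,

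$$U_t(\theta):=\prod_{k\le t}\frac{p_{c_k}(\theta)+\eta\bar f_{c_k}}{p_{c_k}}\ge e^{\kappa\eta t/2}$$

on all of $\mathcal E_t$ except a subset whose volume tends to zero.

On the other hand, $N_t=\int\prod_{k\le t}(p_{c_k}(\theta)/p_{c_k})\,\Pi(d\theta)$ is a non-negative martingale, so it is almost surely bounded. In (3), take the lower likelihoods on $\chi_t$ and the upper ones outside it. The definition of a credibility region gives

$$\int_{\chi_t^c}U_t\,d\Pi\le\frac{\alpha}{1-\alpha}N_t .$$

The prior density is bounded below on $\mathcal B$, so $|\mathcal E_t\setminus\chi_t|\to0$.

Finally, apply the arithmetic–geometric mean inequality to the eigenvalues of the matrix defining $\mathcal E_t$. Its volume is at least that of a ball with squared radius

$$\frac{2d(1-2\kappa)\eta K_t}{\operatorname{tr}J_t+d\eta^{0.1}K_t}.$$

By (10), this is at least $(1-o(1))\,2d\varepsilon/\Lambda_d$. ■

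### B. Attaining the bound

Call a finite instrument *regular* if J is positive definite and $\inf_{|\theta|\ge r}\sum_c|p_c(\theta)-p_c|>0$ for every r > 0.

We use a two-stage rule, as is common in one-bit estimation [11]. The first n measurements are read on a cubic grid of mesh ε, and m is the coordinatewise median of the cell centres. All later measurements are read with $f_c(\cdot-m)$.

**Theorem 4.** Suppose that the state is constant. Fix a regular instrument, let j be the least eigenvalue of J, and put $\bar K=\sum_c\bar f_c$. There is a radius

$$\rho=(1+o(1))\sqrt{2\bar K\varepsilon/j}$$

with the following property, for all small ε. For every β > 0 there is an n such that, for every true state and every admissible contamination, the lower posterior probability of the ball $|x-m|\le\rho$ tends to 1 with probability at least 1 − β.

*Proof:* A given coordinate of $v_k$ exceeds 4ε with conditional probability at most $(1-\varepsilon)\Phi(-4\varepsilon)+\varepsilon\le(1-\varepsilon)/2$. The same bound holds for falling below −4ε. By Azuma's inequality, for n large the point m is within O(ε) of the true state with probability at least 1 − β.

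Work on this event and put the origin at m. By the martingale strong law, the second-stage frequencies $\nu_c$ of the readings are eventually within O(η) of $p_c$. Consider the normalised upper log-likelihood

$$\Xi(\theta)=\sum_c\nu_c\log\frac{p_c(\theta)+\eta\bar f_c}{p_c}.$$

For θ near zero, expanding the logarithm gives

$$\Xi(\theta)=\eta\bar K-\tfrac12\theta^TJ\theta+O(|\theta|^3+\eta|\theta|+\eta^2).$$

Take $\rho^2=(1+\eta^{1/4})\,2\bar K\eta/j$. For a small fixed $r_0$ and all small η, the expansion shows that Ξ is bounded above by a negative number on $\rho\le|\theta|\le r_0$.

For $|\theta|\ge r_0$, put $\tilde p_c=(p_c(\theta)+\eta\bar f_c)/(1+\eta\bar K)$. In terms of relative entropy,

$$\Xi(\theta)=D(\nu\|p)+\log(1+\eta\bar K)-D(\nu\|\tilde p).$$

The first two terms are O(η). The last divergence is bounded away from zero, by regularity and Pinsker's inequality.

So for some κ > 0, eventually $\Xi\le-\kappa$ outside the ball. By continuity, $\sum_c\nu_c\log(p_c(\theta)/p_c)\ge-\kappa/2$ on a fixed neighbourhood of the origin inside the ball. The first-stage upper likelihood is bounded above, and its lower likelihood is bounded away from zero on this neighbourhood. Hence the odds against the ball are $O(e^{-\kappa t/2})$, uniformly over the posteriors in (3). ■

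For d ≥ 2 we use random spherical caps, an idea borrowed from private mean estimation [17]. Define

$$\Lambda_d'=\sup_{0<b<1}\frac{\big(E[Z_1I_{\{Z_1>b|Z|\}}]\big)^2}{\Pr(Z_1>b|Z|)} .$$

**Corollary 2.** For d = 1, the sign instrument attains the radius $(1+o(1))\sqrt{2\pi\varepsilon}$ in Theorem 4, which matches Theorem 3. For d ≥ 2, the radius $(1+o(1))\sqrt{2d\varepsilon/\Lambda'_d}$ is attainable in the same sense. The ratio $\sqrt{\Lambda_*/\Lambda_d'}$ of its leading constant to that of Theorem 3 is below 1.13, and tends to 1 as d → ∞.

*Proof:* The sign instrument is regular, with $\bar K=2$ and $J=2/\pi$.

Let d ≥ 2 and fix b. Given y, draw a unit vector U uniformly from the cap $\{u:u^Ty>b|y|\}$, or from the whole sphere if y = 0. Partition the sphere into finitely many patches of positive area and small diameter δ, and report the patch containing U. Each patch is missed by an opposite cap, so this is an instrument.

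The cap has relative area $p=\Pr(Z_1>b|Z|)$, so $\bar K\le1/p$. At the origin, $E[Z|U]=vU$ with $v=E[Z_1\mid Z_1>b|Z|]$. Hence $J\to v^2I/d$ as δ → 0.

To check regularity, note that the mean of U at state θ is a fixed positive multiple of $E[(\theta+Z)/|\theta+Z|]$. Its component along θ vanishes at zero and has positive derivative in |θ|. Its norm is therefore at least a constant times $\min(|\theta|,1)$. Replacing U by a fixed point of its patch changes the difference between the means at θ and at 0 by at most $2\delta\min(|\theta|,1)$. So the instrument is regular for small δ.

We have $\limsup_{\delta\to0}\bar K/j\le d/(pv^2)$. Now let δ → 0 and $pv^2\to\Lambda_d'$ sufficiently slowly as ε → 0, and apply Theorem 4.

Letting b → 0 shows that $\Lambda_d'\ge1/\pi$, and $\sqrt{\pi\Lambda_*}<1.13$. Taking $b=z/\sqrt d$, with z the maximiser defining $\Lambda_*$, shows that $\liminf_d\Lambda_d'\ge\Lambda_*$. Lemma 2 gives $\Lambda_d'\le\Lambda_*$. ■

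## VI. NUMERICAL EXAMPLE

For a scalar partition, J equals one minus the mean squared quantisation error. The table evaluates the leading constant of Theorem 4 for the optimal Gaussian quantisers of Max [18].

| Number of cells | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| J | 0.637 | 0.810 | 0.883 | 0.965 | 0.991 |
| Radius / √ε | 2.51 | 2.72 | 3.01 | 4.07 | 5.68 |

Adding cells increases the information, but it increases the imprecision faster. At ε = 0.01, the leading-order optimal radius is 0.25 noise standard deviations. The worst asymptotic error of the median is $\Phi^{-1}(1/(2(1-\varepsilon)))\approx0.013$, about twenty times smaller.

## VII. CONCLUSIONS

When measurements are contaminated, the discretisation in the coherent filter of [4] is a design variable, and optimising it still leaves an imprecision of order √ε. For small q and ε, one bit per measurement attains the optimal order among interval instruments for a scalar random walk. For a constant scalar state it attains the optimal leading constant.

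Three questions remain open. The first is the sharp constant for a moving state, together with the extension of Theorems 1 and 2 to vector systems. The second is whether spherical caps are exactly optimal for each d ≥ 2. The third concerns instruments that summarise a block of raw measurements before conditioning. Our lower bounds do not cover these, and they may offer a way past the barrier.
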